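# Exact Exponents and the Effect of Depth for Approximation of Lipschitz Classes in High Dimension by Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix an accuracy $\epsilon$, let the dimension $s$ grow, and ask how many sigmoidal neurons are needed to approximate every function on $[0,1]^s$ with a given concave modulus of continuity. In $L^1$, for networks with a second hidden layer of bounded size, the answer is an integer power of $s$, up to a logarithm. We compute the accuracies at which the exponent jumps. For Lipschitz functions we do the same in every $L^p$, $p<\infty$. In $L^2$ a single hidden layer attains the same exponent. For large $p$ it does not: at an accuracy where $O(s^3)$ neurons in two layers serve the whole class, one layer needs $s^{cp}$ neurons, whatever its weights and continuous activation functions.

**Key words:** Mathematics of Neural Networks, Approximation Theory, Gaussian Isoperimetry

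## 1 Introduction

Sigmoidal networks with one hidden layer are dense in the usual function spaces ([2, 3]). The *complexity problem* asks how many neurons guarantee a prescribed accuracy over a whole class of functions. In a fixed dimension $s$ the answer is known up to a logarithm. For functions of smoothness $r$, the error attainable with $n$ logistic neurons lies between the orders $(n\log n)^{-r/s}$ and $n^{-r/s}$ ([4, 5]).

Montaña and Borges [1] made the dimension visible in this problem. For bounded functions on $[0,1]^s$ satisfying a Euclidean Lipschitz condition of order $\alpha$, they state an $L^1$ lower bound of order
$$n^{-\alpha/s}\,\frac{s!}{(s+\alpha)\cdots(1+\alpha)}.$$
The second factor tends to zero as $s$ grows, so at a fixed accuracy the bound eventually says nothing. In fact polynomially many neurons suffice. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [6] proved that $s^{\Theta(\epsilon^{-2})}$ random ReLU units are necessary and sufficient for Lipschitz functions in $L^2$. Bizeul and Klartag [7] obtained estimates of the same type for the $L^2$ metric entropy under Gaussian and other log-concave measures. These results locate the exponent only up to a constant factor.

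We ask for the exponent itself, and whether it depends on the number of hidden layers. For Lipschitz functions, apart from a sequence of exceptional accuracies, we find the exponents
$$\Big\lfloor \frac{2}{\pi^3\epsilon^2}\Big\rfloor-1\quad (L^1,\text{ two layers}),\qquad \Big\lfloor \frac{1}{\pi^2\epsilon^2}\Big\rfloor-1\quad (L^2,\text{ one or two layers}).$$
The $L^1$ result extends to every concave modulus of continuity, and hence to the classes of [1]. In $L^p$, the ratio between the exponents for one and two layers can be arbitrarily large.

The depth separations of Eldan and Shamir [8] and Daniely [9] concern particular functions whose Lipschitz constants grow with $s$. The first uses a specially designed measure and the second bounds the weights. Ours compares worst cases over the Lipschitz class, for Lebesgue measure and arbitrary weights.

The $L^1$ upper bound comes from a structural fact. Conditionally on a bounded number of suitable polynomials, a Lipschitz function nearly obeys the Gaussian isoperimetric inequality with an improved constant. The proof adapts to the cube the decomposition of Gaussian polynomials due to De and Servedio [10]; see [11, 12] for limiting forms of it. The separation comes from a maximum principle for sums of ridge functions. No result of [1] is used.

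Section 2 states the results and Section 3 collects lemmas on cosine polynomials. Section 4 proves the lower bounds, Section 5 the upper bounds, and Section 6 the separation.

## 2 Main Results

Let $\sigma(t)=1/(1+e^{-t})$. We write $\Pi^0_{n,s}$ for the set of functions computed with one hidden layer,
$$g(x)=\sum_{i=1}^n a_i\,\sigma(w_i\cdot x+b_i),\qquad a_i,b_i\in\mathbb R,\ w_i\in\mathbb R^s.$$
For $M\ge1$, the set $\Pi^M_{n,s}$ consists of the functions
$$\sum_{j=1}^M c_j\,\sigma(g_j(x)),\qquad \sum_j|c_j|\le M,$$
where $g_1,\dots,g_M\in\Pi^0_{n,s}$ share the same $n$ neurons. Only the $c_j$ are restricted. Norms of functions refer to Lebesgue measure on $[0,1]^s$, and $|\cdot|$ is the Euclidean norm. Put
$$\varepsilon^M_{n,s}(K)_p=\sup_{f\in K}\ \inf_{g\in\Pi^M_{n,s}}\|f-g\|_p .$$

Let $\omega\not\equiv0$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. Let $H_{\omega,s}$ be the set of $f$ with $|f(x)-f(y)|\le\omega(|x-y|)$ and $|\int f|\le1$. For $\omega(t)=t$ we call it $\mathrm{Lip}_s$. Throughout, $\gamma$ is a standard normal variable and $\Phi$ is its distribution function.

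**Definition 1.** The pair $(\omega,p)$ is *admissible* if $p=1$, or if $\omega(t)=t$ and $1\le p<\infty$. Its *thresholds* are
$$E_k=\tfrac12\,\big\|\omega(2\rho_k|\gamma|)\big\|_p,\qquad \rho_k=\frac1{\pi\sqrt{k+1}},\qquad k=0,1,2,\dots$$
They decrease strictly to zero.

**Theorem 1.** *Let $(\omega,p)$ be admissible and $k\ge1$.*

*(a) If $n=o(s^k/\log s)$, then $\liminf_{s\to\infty}\varepsilon^M_{n,s}(H_{\omega,s})_p\ge E_k$ for every fixed $M\ge0$.*

*(b) For every $\epsilon>E_k$ there are $M$ and $C$ such that $\varepsilon^M_{n,s}(H_{\omega,s})_p\le\epsilon$ for all $s$ and all $n\ge Cs^{k-1}$.*

*(c) One may take $M=0$ in (b) if $k=1$ or if $p=2$.*

**Corollary 1.** *Let $E_k<\epsilon<E_{k-1}$ and fix a sufficiently large $M$. The least $n$ with $\varepsilon^M_{n,s}(H_{\omega,s})_p\le\epsilon$ is $\Omega(s^{k-1}/\log s)$ and $O(s^{k-1})$. For $p=2$ this also holds with $M=0$.*

*Remark 1.* The class $H_{\alpha,s}$ of [1] is contained in $H_{\omega,s}$ for $\omega(t)=\min(t^\alpha,2)$, and it contains the functions constructed in the proof of (a). So both statements hold for $H_{\alpha,s}$ in $L^1$, with
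$$E_k=\mathbb E\min\Big(1,\ \frac12\Big|\frac{2\gamma}{\pi\sqrt{k+1}}\Big|^\alpha\Big).$$
For $\mathrm{Lip}_s$ in $L^1$ we have $E_1=\pi^{-3/2}=0.1795\ldots$. Thus one hidden layer reaches accuracy $0.18$ with a number of neurons independent of $s$, while accuracy $0.179$ requires $\Omega(s/\log s)$ neurons.

A *ridge function* is a function $h(w\cdot x)$ with $h:\mathbb R\to\mathbb R$ continuous.

**Theorem 2.** *There are absolute constants $c>0$ and $p_0$ with the following property. Let $p_0\le p<\infty$ and $\epsilon=0.09\sqrt p$.*

*(a) For some fixed $M$ and some $n=O(s^3)$, we have $\varepsilon^M_{n,s}(\mathrm{Lip}_s)_p\le\epsilon$.*

*(b) For all large $s$, some $f\in\mathrm{Lip}_s$ satisfies $\|f-g\|_p>\epsilon$ for every sum $g$ of at most $s^{cp}$ ridge functions.*

*Remark 2.* We do not determine the exponent for one hidden layer in $L^1$ below the first threshold. For $\mathrm{Lip}_s$, Theorem 1 places it between the two exponents displayed in the introduction. The number $M$ is obtained by compactness, and we give no bound for it.

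## 3 Cosine polynomials in many variables

Let $e_0=1$ and $e_j(t)=\sqrt2\cos\pi jt$ for $j\ge1$. The products $e_\nu(x)=\prod_ie_{\nu_i}(x_i)$ form an orthonormal basis of Neumann eigenfunctions, with $-\Delta e_\nu=\pi^2|\nu|^2e_\nu$. A Lipschitz function $f=\sum f_\nu e_\nu$ satisfies
$$\|\nabla f\|_2^2=\pi^2\sum_\nu|\nu|^2f_\nu^2. \tag{1}$$
The *order* of $\nu$ is the size of its support. A function has *order $r$* if all its indices have order exactly $r$. Let $\mathcal T_{r,d}$ be the span of the $e_\nu$ of order at most $r$ with $\max_i\nu_i\le d$. We write $\phi_S=\prod_{i\in S}e_1(x_i)$, and $[t]_T$ for the truncation of $t$ to $[-T,T]$. Constants never depend on $s$.

### 3.1 Functions computed with few neurons

The function $\ell=\sum_{j\text{ odd}}j^{-2}e_j$ equals $\sqrt2\,\pi^2(1-2t)/8$ on $[0,1]$, so it is affine. For $j\ge3$ define a linear map by $R_j\phi_S=\sum_{i\in S}\phi_{S\setminus i}\,e_j(x_i)$. For $F=\sum_{|S|=k}c_S\phi_S$ put
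$$\tilde F=\frac1k\sum_{|S|=k}c_S\sum_{i\in S}\phi_{S\setminus i}\,\ell(x_i)=F+\frac1k\sum_{j=3,5,\dots}j^{-2}R_jF. \tag{2}$$
The terms on the right are orthogonal, and $\|R_jF\|_2=\sqrt k\,\|F\|_2$. Let $\mathcal V_{k,d}$ be the orthogonal sum of $\mathcal T_{k-1,d}$ and the space of all $\tilde F$. For $k=1$ it is the space of affine functions.

**Lemma 1.** *Given $k,d$ and $\eta>0$, there is an integer $C$ such that every $Y\in\mathcal V_{k,d}$ is within $L^2$ distance $\eta\|Y\|_2$ of $\Pi^0_{Cs^{k-1},s}$.*

*Proof.* Expand $Y$ using the first expression in (2). Replace $e_1,\dots,e_d$ by algebraic polynomials of mean zero and degree at most $D$, each within $\delta\le1$ in $L^2$. Leave $\ell$ unchanged. The errors attached to different sets of variables are orthogonal, and each set carries boundedly many terms. So the total error is at most $C(k,d)\,\delta\|Y\|_2$.

The result is a sum of $O(s^{k-1})$ polynomials of bounded degree. Each involves at most $k-1$ coordinates and one further linear form, obtained by collecting the terms of (2) with the same $S\setminus i$.

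It remains to use the argument of [4]. Choose $b$ at which no derivative of $\sigma$ vanishes. For $y\in\mathbb R^k$ we have $\partial_w^\beta\sigma(w\cdot y+b)|_{w=0}=\sigma^{(|\beta|)}(b)\,y^\beta$. Taking finite differences at the nodes $w\in h\{0,\dots,D\}^k$, with $h\to0$, shows that every polynomial of degree at most $D$ in each variable is a locally uniform limit of networks with $(D+1)^k$ neurons. ∎

The part of $f$ with $|\nu|^2\le k$ has the form $f_0+F$, with $f_0\in\mathcal T_{k-1,k}$ and $F=\sum_{|S|=k}c_S\phi_S$. Define $Af=f_0+\tilde F\in\mathcal V_{k,k}$.

**Lemma 2.** *Every Lipschitz $f$ satisfies $\|f-Af\|_2\le\rho_k\|\nabla f\|_2$.*

*Proof.* Let $a$ and $c$ be the norms of the parts of $f$ with $|\nu|^2\ge k+8$ and $k<|\nu|^2<k+8$, and let $b=\|F\|_2$. The function $\tilde F-F$ involves only indices with $|\nu|^2\ge k+8$. Its norm is $\beta b$, where $\beta^2=(\pi^4/96-1)/k<1/(60k)$. Hence
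$$\|f-Af\|_2^2\le c^2+(a+\beta b)^2\le c^2+\Big(\frac1{k+8}+\frac{\beta^2}k\Big)\big((k+8)a^2+kb^2\big).$$
The first bracket is at most $1/(k+1)$, since $\frac1{k+1}-\frac1{k+8}\ge\frac7{18k^2}$. Now apply (1). ∎

### 3.2 Products and gradients

Let $G$ have order $r$. For $0<a<r$, let $M_a(G)$ be the matrix $(G_{\mathbf a+\mathbf b})$, with rows indexed by the $\mathbf a$ of order $a$ and columns by the $\mathbf b$ of order $r-a$. Its bilinear form is $(U,V)\mapsto\int GUV$, on functions of orders $a$ and $r-a$. Let $\|G\|_\square$ be the largest of the numbers $|G_\nu|$ and the operator norms $\|M_a(G)\|$. This is the analogue of eigenregularity in [10].

**Lemma 3.** *There is $C=C(r,d)$ such that $\|GY\|_2\le C\|G\|_2\|Y\|_2$ for $G,Y\in\mathcal T_{r,d}$. If $G$ has order $r$, then also*
$$\Big\|\nabla G\cdot\nabla Y-\int\nabla G\cdot\nabla Y\Big\|_2\le C\|G\|_\square\|Y\|_2 .$$

*Proof.* Let $H\in\mathcal T_{2r,2d}$ be the function inside the norm. We bound $\|H\|_2^2=\int(\nabla G\cdot\nabla Y)H$. Green's formula gives
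$$\int(\nabla e_\nu\cdot\nabla e_{\nu'})e_{\nu''}=\frac{\pi^2}2\big(|\nu|^2+|\nu'|^2-|\nu''|^2\big)\int e_\nu e_{\nu'}e_{\nu''}.$$
This vanishes unless
$$\nu=\mathbf a+\mathbf b+\mathbf d,\qquad \nu'=\mathbf a+\mathbf c+\mathbf d',\qquad \nu''=\mathbf b+\mathbf c+\mathbf d'',$$
where $\mathbf d,\mathbf d',\mathbf d''$ have a common support $D$, and $D$ and the supports of $\mathbf a,\mathbf b,\mathbf c$ are pairwise disjoint. In that case the value is bounded and depends only on $\mathbf a,\mathbf d,\mathbf d',\mathbf d''$.

Fix $\mathbf d,\mathbf d',\mathbf d''$ and the orders $a,b,c$ of $\mathbf a,\mathbf b,\mathbf c$. The remaining sum is the trace of a product of four matrices: a bounded diagonal matrix, $(G_{\mathbf a+\mathbf b+\mathbf d})$, $(H_{\mathbf b+\mathbf c+\mathbf d''})$ and $(Y_{\mathbf c+\mathbf a+\mathbf d'})$. Entries with overlapping supports are set to zero. The trace is at most $C\mu\,y_Dh_D$ in absolute value. Here $\mu$ is the operator norm of the $G$-matrix, $y_D^2=\sum_{\operatorname{supp}\nu\supset D}Y_\nu^2$, and $h_D$ is defined in the same way.

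If $b=r$, then $\mathbf a=0$ and $D=\emptyset$, so the diagonal factor is zero. If $a=r$, then $\nu''=0$, because $\nu'$ has order at most $r$; the term vanishes since $\int H=0$. In all other cases the $G$-matrix is a single entry or, up to transposition, a submatrix of $M_a(G)$ or $M_b(G)$. So $\mu\le\|G\|_\square$.

Each $D$ carries boundedly many choices, and $\sum_Dy_Dh_D\le2^{3r/2}\|Y\|_2\|H\|_2$ by Cauchy–Schwarz. This proves the second inequality. The same expansion of $\int GYH$, with $H=GY$ and $\mu\le2^{r/2}\|G\|_2$, proves the first. ∎

### 3.3 Correcting an eigenfunction to a Lipschitz function

**Lemma 4.** *Fix $\lambda,T>0$. Let $U$ run through a sequence of cosine polynomials, in any dimensions, with $-\Delta U=\lambda U$ and $\|(|\nabla U|-1)_+\|_2\to0$. Then there are 1-Lipschitz functions $u$ with $|u|\le T$ and $\|u-[U]_T\|_1\to0$.*

*Proof.* Put $h=(|\nabla U|-1)_+$ and take positive numbers $\delta\to0$ with $\|h\|_2\le\delta$. Both $U$ and $h$ are even and 2-periodic in each variable. Let $Z$ be a standard Gaussian vector and $\tau>0$. By Markov's inequality, the set
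$$Q=\{x\in[0,1]^s:\ \mathbb E\,h(x+\tau Z)^2\le\delta\}$$
has measure at least $1-\delta$.

For $x\in Q$ and $|y-x|\le2T$, a shift of the Gaussian density and Cauchy–Schwarz give $\mathbb E\,h(y+\tau Z)\le\sqrt\delta\,e^{2T^2/\tau^2}$. This is the flat case of Wang's Harnack inequality [13]. Since $\mathbb E\,U(y+\tau Z)=e^{-\lambda\tau^2/2}U(y)$, we get
$$\kappa|\nabla U(y)|\le1,\qquad \kappa=\frac{e^{-\lambda\tau^2/2}}{1+\sqrt\delta\,e^{2T^2/\tau^2}} .$$
So $[\kappa U]_T$ is 1-Lipschitz on $Q$, pairs at distance above $2T$ being handled by the truncation. Extend it to a 1-Lipschitz $u$ bounded by $T$. Then $\|u-[U]_T\|_1\le(1-\kappa)T+2T\delta$. Let $\tau\to0$ slowly enough that $\kappa\to1$. ∎

## 4 Lower bounds for $\varepsilon^M_{n,s}$

We first replace the networks by a finite family. As in [5, 14], we use the fact that a logistic network is rational in suitable parameters when its input lies on a grid.

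**Lemma 5.** *Fix $M,B,p$ and $\eta>0$, and let $s\ge2$. There is a family $\mathcal G$ of functions bounded by $B$, with $\log|\mathcal G|=O(ns\log(ns))$, such that every $f\in H_{\omega,s}$ with $|f|\le B$ satisfies*
$$\operatorname{dist}_p(f,\mathcal G)\le\operatorname{dist}_p(f,\Pi^M_{n,s})+\omega(s^{-1/2})+\eta .$$

*Proof.* Divide the cube into cells of side $1/s$, with lower corners $z/s$. Let $g^*$ be the step function equal to $g(z/s)$ on the cell at $z/s$. By averaging, there is $t\in[0,1/s]^s$ such that the mean of $|f-g|^p$ over the points $z/s+t$ is at most $\|f-g\|_p^p$. Then
$$\|f-g(\cdot+t)^*\|_p\le\|f-g\|_p+\omega(s^{-1/2}).$$
Networks are closed under translation, and truncation at $B$ does not increase the error. So it suffices to cover the functions $[g^*]_B$.

Let $g\in\Pi^0_{n,s}$. After clearing positive denominators, the condition $g(z/s)>y$ is a polynomial inequality of degree at most $2ns^2$ in the $n(s+2)$ parameters $a_i$, $e^{-b_i}$, $e^{-w_{ij}/s}$. A class defined by one inequality of degree $D$ in $W$ parameters has VC dimension at most $2W\log_2(8eD)$ ([15]). Hence the $g^*$ have pseudo-dimension $O(ns\log(ns))$, and so do the $[g^*]_B$ and the $\sigma(g^*)$.

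A $[0,1]$-valued class of pseudo-dimension $v$ has an $L^1$ $\delta$-net of size at most $e(v+1)(2e/\delta)^v$, for every probability measure ([16]). For bounded functions this also gives $L^p$ nets, which settles $M=0$. For $M\ge1$, combine $M$ such nets for the $\sigma(g_j^*)$ with a net for $(c_j)$. ∎

*Proof of Theorem 1(a).* Put $\psi(t)=\frac12\operatorname{sign}(t)\,\omega(2|t|)$, the classical extremal profile for a concave modulus ([17]). By concavity it has modulus $\omega$. Fix $T>0$ and $0<\eta<1/2$, and let $B=\psi(T)$. Choose a bounded odd Lipschitz function $\zeta$ uniformly within $\eta$ of $t\mapsto\psi([\rho_kt]_T)$.

Let $N=\binom s{k+1}$, so that the family of Lemma 5 has $\log|\mathcal G|=o(N)$. Put
$$F_\xi=N^{-1/2}\sum_{|S|=k+1}\xi_S\phi_S,$$
with independent standard normal $\xi_S$.

For fixed $x$, the variable $F_\xi(x)$ has variance $v=N^{-1}\sum\phi_S^2$, and $\nabla F_\xi(x)$ has covariance $\Sigma=N^{-1}\sum\nabla\phi_S\nabla\phi_S^{\mathsf T}$. As functions of $x$, the summands are bounded, and independent for disjoint $S$. Thus $v\to1$ and $\operatorname{tr}\Sigma\to\rho_k^{-2}$ in $L^2$.

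The entries of $\Sigma$ are $O(1/s)$ on the diagonal and $O(1/s^2)$ off it. So $\operatorname{Var}_\xi|\nabla F_\xi(x)|^2=2\operatorname{tr}\Sigma^2=O(1/s)$. It follows that
$$\mathbb E\big\||\nabla F_\xi|^2-\rho_k^{-2}\big\|_2^2\to0,\qquad \mathbb E\|\zeta(F_\xi)\|_p^p\to\|\zeta(\gamma)\|_p^p. \tag{3}$$

For $g\in\mathcal G$, the map $\xi\mapsto\|\zeta(F_\xi)-g\|_p^p$ is $O(N^{-1/2})$-Lipschitz. By convexity and the symmetry $\xi\mapsto-\xi$, its mean is at least $\mathbb E\|\zeta(F_\xi)\|_p^p$. By Gaussian concentration ([18]), a deviation of size $t$ has probability at most $2e^{-cNt^2}$. The same bound holds for $\int\zeta(F_\xi)$, whose mean is zero.

By a union bound and (3), we can choose $\xi$ for each $s$ so that $\rho_kF_\xi$ satisfies the hypothesis of Lemma 4, $\int\zeta(F_\xi)\to0$, and
$$\operatorname{dist}_p(\zeta(F_\xi),\mathcal G)\ge\|\zeta(\gamma)\|_p-o(1).$$
Take $u$ from Lemma 4 and let $f=\psi(u)$. Then $|f|\le B$ and $\|f-\zeta(F_\xi)\|_p\le\eta+o(1)$, so $f\in H_{\omega,s}$ for large $s$. Lemma 5 gives
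$$\operatorname{dist}_p(f,\Pi^M_{n,s})\ge\|\psi([\rho_k\gamma]_T)\|_p-3\eta-o(1).$$
Let $\eta\to0$ and $T\to\infty$. ∎

## 5 Approximation in the $L^1$ and $L^p$ norms

Every $f\in H_{\omega,s}$ is uniformly within $\omega(1)$ of the Lipschitz function $\inf_y\big(f(y)+\omega(1)|x-y|\big)$. Lebesgue measure on the cube is the image of Gaussian measure under a contraction. By Gaussian concentration, $H_{\omega,s}$ is therefore bounded in every $L^q$, $q<\infty$, uniformly in $s$.

In particular, Lemmas 1 and 2 prove Theorem 1(c) for $p=2$. The rest of the theorem follows from the next statement.

**Proposition 1.** *Let $(\omega,p)$ be admissible, $k\ge1$ and $\epsilon>E_k$. There is $M$ such that, for all $s$ and all $f\in H_{\omega,s}$,*
$$\Big\|f-\sum_{j=1}^Mc_j\sigma(Y_j)\Big\|_p\le\epsilon$$
*for some $Y_j\in\mathcal V_{k,M}$ with $\|Y_j\|_2\le M$ and some $c_j$ with $\sum|c_j|\le M$.*

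Indeed, apply it with a slightly smaller $\epsilon$ and replace each $Y_j$ by a network $g_j$ from Lemma 1. Since $\|\sigma(Y_j)-\sigma(g_j)\|_p^p\le\|Y_j-g_j\|_2$, this gives (b). For $k=1$ the $Y_j$ are affine, so the sum already has one hidden layer.

We prove the proposition by contradiction. Suppose that for each integer $m$ the choice $M=m$ fails for some $f_m\in H_{\omega,s_m}$.

### 5.1 The limit space

Fix a free ultrafilter on the indices $m$. Limits in $m$ are taken along it. Consider all sequences $F=(F_m)$ of functions on $[0,1]^{s_m}$ that are bounded in $L^2$. The joint laws of finitely many such sequences are tight, so they converge, and the limits are consistent. Kolmogorov's extension theorem realizes them as the laws of random variables $\hat F$ on one probability space. Measurability is understood modulo null sets.

We have $\mathbb E\hat F=\lim\int F_m$ and $\|\hat F\|_2\le\lim\|F_m\|_2$. Any closed pointwise relation among finitely many sequences holds almost surely in the limit. In particular, passing to the limit commutes with continuous functions.

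A *polynomial sequence* is an $L^2$-bounded sequence with $F_m\in\mathcal T_{r,d}$ for fixed $r,d$. By Lemma 3 these form an algebra, so their inner products pass to the limit. We single out two kinds.

- For $k\ge2$, a polynomial sequence is *basic* if it lies in some $\mathcal T_{k-1,d}$. For $k=1$, the basic sequences are those of the form $e_j(x_{i_m})$.
- A polynomial sequence $G$ is *primitive* if it has a fixed order $r\ge k$ and $\lim\|G_m\|_\square=0$.

The component of a primitive sequence with $|\nu|^2=j$ is again primitive, because its matrices are sums of boundedly many blocks of the $M_a(G_m)$. So every primitive sequence is a finite sum of primitive eigenfunctions.

Let $\mathcal F_0$ be the $\sigma$-field generated by the limits of basic sequences. Let $\mathcal P$ be the closed span in $L^2$ of the limits of primitive sequences.

**Lemma 6.** *Let $u$ be a uniformly bounded sequence of 1-Lipschitz functions. Then $\hat u$ is measurable with respect to the $\sigma$-field generated by $\mathcal F_0$ and $\mathcal P$.*

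*Proof.* By (1), $u_m$ is within $1/(\pi\sqrt d)$ of $\mathcal T_{d,d}$. So it suffices to prove the claim for polynomial sequences. We use induction on the order $r$, for all $d$ at once. Orders below $k$ are immediate.

Let $r\ge k$. The limits of the sequences of order $r$ in $\mathcal T_{r,d}$ form a Hilbert space, since ultraproducts of Hilbert spaces are complete ([19]). We define a closed subspace $\mathcal D$ of it.

For $r=1$, let $\mathcal D$ be spanned by the limits of the basic sequences it contains. For $r\ge2$, let it be spanned by the limits of the order-$r$ parts of products $UV$, where $U,V$ are polynomial sequences in $\mathcal T_{r,d}$ of orders $a$ and $r-a$, with $0<a<r$. Such a part differs from $UV$ by terms of lower order. By induction, all elements of $\mathcal D$ are measurable.

If $\hat G\perp\mathcal D$, test $G_m$ against the unit vectors that attain $\|M_a(G_m)\|$, or against the basis function with the largest coefficient when $r=1$. This gives $\lim\|G_m\|_\square=0$. So the orthogonal complement of $\mathcal D$ lies in $\mathcal P$. ∎

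The next lemma is an integration by parts in the manner of Stein's method ([20]).

**Lemma 7.** *Let $Y$ be a finite vector of basic sequences. Let $G=(G^1,\dots,G^l)$ consist of primitive sequences with $-\Delta G^a=\lambda_aG^a$ and with orthonormal limits. Then $\hat G$ is a standard Gaussian vector independent of $\hat Y$. For $u$ as in Lemma 6, we have $\mathbb E[\hat u\mid\hat Y,\hat G]=\Psi(\hat Y,\hat G)$, where each $\Psi(y,\cdot)$ is 1-Lipschitz for the norm $|v|_*=(\sum v_a^2/\lambda_a)^{1/2}$.*

*Proof.* Apply Lemma 3, with the function of larger order in the first place. It gives $\nabla G^a\cdot\nabla G^b\to\lambda_a\delta_{ab}$ in $L^2$. It also gives $\nabla G^a\cdot\nabla Y^b\to0$, since $\int G^aY^b$ is either zero or bounded by $\|G^a\|_\square$.

For $v\in\mathbb R^l$ put $W=\sum v_aG^a/\lambda_a$. Then $-\Delta W=v\cdot G$ and $|\nabla W|\to|v|_*$ in $L^2$. For smooth compactly supported $\theta(y,z)$, Green's formula gives
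$$\int u\,\theta(Y,G)\,v\cdot G=\int\theta(Y,G)\,\nabla W\cdot\nabla u+\int u\,\nabla W\cdot\nabla[\theta(Y,G)].$$
Let $\partial_v$ denote differentiation in $z$. If the $u_m$ are $L$-Lipschitz, we obtain in the limit
$$\big|\mathbb E\big[\hat u\,(v\cdot\hat G\ \theta-\partial_v\theta)\big]\big|\le L\,|v|_*\,\mathbb E|\theta|, \tag{4}$$
with $\theta$ and $\partial_v\theta$ evaluated at $(\hat Y,\hat G)$.

First take $u=1$ and $L=0$. For each test function $\theta_1$, the measure $\mu=\mathbb E[\theta_1(\hat Y);\hat G\in\cdot\,]$ satisfies $\nabla\mu=-z\mu$ in distributions. So it is a multiple of the standard Gaussian density $\varphi$. This proves the first claim.

Now take $L=1$ and $\theta=\theta_1(y)\theta_2(z)/\varphi(z)$. Since $\theta_1$ is arbitrary, (4) gives
$$\Big|\int\Psi(y,z)\,\partial_v\theta_2(z)\,dz\Big|\le|v|_*\int|\theta_2|$$
for almost every $y$. Let $v$ and $\theta_2$ range over countable dense sets. Then $|\partial_v\Psi(y,\cdot)|\le|v|_*$ in distributions, and mollifying in $z$ produces the required version of $\Psi$. ∎

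Thus $\mathcal P$ is a centered Gaussian space independent of $\mathcal F_0$.

### 5.2 Conditional isoperimetry

Let $F=\sum_{|S|=k}c_S\phi_S$ be a primitive sequence. Then each $R_jF$ is primitive, because it has the same largest coefficient and
$$M_a(R_jF)=R_jM_a(F)+M_a(F)R_j^{\mathsf T}.$$
The series (2) converges uniformly in $m$, so the limit of $\tilde F$ lies in $\mathcal P$. Let $\mathcal P'\subset\mathcal P$ be the closed span of these limits. Let $\mathcal F$ be the $\sigma$-field generated by $\mathcal F_0$ and $\mathcal P'$.

Call the law of a real variable $X$ *$\rho$-isoperimetric* if, for all $b$ and all $t<t'$,
$$\mathbb P(X\le b)\ge\Phi(t)\quad\Longrightarrow\quad\mathbb P\big(X\le b+\rho(t'-t)\big)\ge\Phi(t').$$
By the Gaussian isoperimetric inequality ([18]), every $\rho$-Lipschitz function of a standard Gaussian vector has such a law. The property passes to weak limits: apply it with $b+\delta$ and $t-\delta$, use the portmanteau theorem, and let $\delta\to0$.

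**Lemma 8.** *For $u$ as in Lemma 6, the conditional law of $\hat u$ given $\mathcal F$ is almost surely $\rho_k$-isoperimetric.*

*Proof.* By Lemma 6, $\hat u$ depends on countably many basic sequences and primitive eigenfunctions. Orthonormalize the latter within each order and eigenvalue. By martingale convergence, $\hat u$ is an $L^1$ limit of variables $\Psi(\hat Y,\hat G)$ as in Lemma 7. Along a subsequence, their conditional laws given $\mathcal F$ converge weakly almost surely. So it suffices to treat one such variable.

Write $\hat G^a=X_a+Z_a$, with $X_a\in\mathcal P'$ and $Z_a\perp\mathcal P'$. The Gaussian vector $Z$ is independent of $\mathcal F$, while $\hat Y$ and $X$ are $\mathcal F$-measurable.

For $c\in\mathbb R^l$ put $H=\sum c_aG^a/\sqrt{\lambda_a}$. It has no terms of order below $k$, and its part with $|\nu|^2=k$ is primitive. So the limit of $AH$ lies in $\mathcal P'$, and Lemma 2 gives
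$$\Big\|\sum_ac_aZ_a/\sqrt{\lambda_a}\Big\|_2\le\lim\|H-AH\|_2\le\rho_k\lim\|\nabla H\|_2=\rho_k|c|.$$
Hence $(Z_a/\sqrt{\lambda_a})_a$ has covariance at most $\rho_k^2I$. Conditionally on $\mathcal F$, the variable $\Psi(\hat Y,X+Z)$ is therefore distributed as a $\rho_k$-Lipschitz function of a standard Gaussian vector. ∎

*Proof of Proposition 1.* Let $q(t)=\inf\{a:\mathbb P(\hat f\le a\mid\mathcal F)\ge\Phi(t)\}$. For rational $a$ and rational $T>0$ put
$$u_m(x)=\min\big(T,\operatorname{dist}(x,\{f_m\le a\})\big).$$
The two relations "$f\ge a$ or $u=0$" and "$u\ge T$ or $f\le a+\omega(T)$" are closed, so they hold for $\hat f$ and $\hat u$. Outside one null set, these relations and Lemma 8 hold for all the pairs $(a,T)$.

Let $t<t'$, $a>q(t)$ and $T>\rho_k(t'-t)$. The first relation gives $\mathbb P(\hat u=0\mid\mathcal F)\ge\Phi(t)$. Lemma 8 then gives $\mathbb P(\hat u<T\mid\mathcal F)\ge\Phi(t')$, and the second relation gives $q(t')\le a+\omega(T)$. Therefore
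$$q(t')-q(t)\le\omega\big(\rho_k(t'-t)\big).$$
The conditional law of $\hat f$ is that of $q(\gamma)$. For $p=1$ we obtain
$$\mathbb E\big[|\hat f-q(0)|\ \big|\ \mathcal F\big]=\int_0^\infty\big(q(t)-q(-t)\big)\,d\Phi(t)\le\int_0^\infty\omega(2\rho_kt)\,d\Phi(t)=E_k .$$
For $\omega(t)=t$ we use $|q(t)-q(0)|\le\rho_k|t|$ instead. In both cases $\|\hat f-q(0)\|_p\le E_k<\epsilon$.

The variable $q(0)$ is measurable with respect to the limits of bounded sequences in the spaces $\mathcal V_{k,d}$. For $k=1$, this uses the fact that $e_j(x_{i_m})$ is a continuous function of $x_{i_m}$. So $q(0)$ is an $L^p$ limit of functions of finitely many such variables.

Sigmoidal networks with one hidden layer are dense in $L^p$ of every finite measure on a Euclidean space ([3]). Hence there are finitely many constants $c_j$, and bounded sequences $Y^j$ in one $\mathcal V_{k,d}$, with
$$\lim\Big\|f_m-\sum_jc_j\sigma(Y^j_m)\Big\|_p=\Big\|\hat f-\sum_jc_j\sigma(\hat Y^j)\Big\|_p<\epsilon .$$
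The equality holds because $f_m$ is bounded in $L^{2p}$. For suitable large $m$ this contradicts the choice of $f_m$. ∎

## 6 Lower bounds for a single hidden layer

Since $\|\gamma\|_p\sim\sqrt{p/e}$, the threshold $E_4$ of $\mathrm{Lip}_s$ satisfies $E_4/\sqrt p\to0.0863\ldots$. So Theorem 1(b) gives Theorem 2(a).

For (b), we show that after a slight smoothing the sums of ridge functions in $n$ given directions are close to a space of polynomial dimension. Cancellation between large summands plays no role.

**Lemma 9.** *Let $s\ge2$ and $Q=[s^{-2},1-s^{-2}]^s$. Let $V$ be the space of sums of ridge functions in given directions $w_1,\dots,w_n\ne0$. There are a probability density $\chi$ supported in $[-s^{-3},s^{-3}]^s$ and an orthogonal projection $P$ in $L^2([0,1]^s)$ of rank at most $(ns)^{C_0}$, with $C_0$ absolute, such that the operator $\mathcal Sg=1_Q\,(g*\chi)$ satisfies*
$$\|\mathcal S(g-Pg)\|_2\le2^{-s}\|g\|_2\qquad(g\in V).$$

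*Proof.* Put
$$\tau=\frac1{8s^3},\qquad\delta=\frac\tau{50s},\qquad B=\frac4{\tau^3},\qquad h=\frac\delta{Bn},\qquad L=\Big\lceil\frac{4s^3}{h\delta}\Big\rceil .$$
On the open cube let
$$\Theta(x)=\sum_i\Big(\frac1{x_i}+\frac1{1-x_i}\Big),\qquad K=\{\Theta\le2s^3\}.$$
Then $Q\subset K\subset[4\tau,1-4\tau]^s$. The Hessian of $\Theta$ is at least $I$ everywhere, and at most $BI$ on $[\tau,1-\tau]^s$. The gradient $\nabla\Theta$ is a bijection onto $\mathbb R^s$ with 1-Lipschitz inverse.

The curve $\Gamma_j=(\nabla\Theta)^{-1}(\mathbb Rw_j)$ is monotone in each coordinate, so its length is at most $s$. Let $K_0$ be the set of points of $K$ within distance $\delta$ of some $\Gamma_j$. We claim that
$$\sup_K|u|\le2^{nL}\sup_{K_0}|u|\qquad(u\in V). \tag{5}$$

Let $x\in K\setminus K_0$. The component $p_j$ of $\nabla\Theta(x)$ orthogonal to $w_j$ has $|p_j|\ge\delta$. Put $v_j=-hp_j/|p_j|$. For every nonempty $S\subset\{1,\dots,n\}$, Taylor's formula gives
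$$\Theta\Big(x+\sum_{j\in S}v_j\Big)\le\Theta(x)-|S|h\delta+\tfrac12B|S|^2h^2\le\Theta(x)-\tfrac12h\delta .$$
The difference operator with step $v_j$ annihilates the $j$-th ridge function. Hence
$$\sum_S(-1)^{|S|}u\Big(x+\sum_{j\in S}v_j\Big)=0,$$
where the sum now includes the empty set. So $|u(x)|\le2^n|u(x')|$ for some $x'\in K$ with $\Theta(x')\le\Theta(x)-h\delta/2$. Since $\Theta>0$, iteration reaches $K_0$ in at most $L$ steps. This proves (5).

Let $J=nL+s+\lceil s\log_2(1/\tau)\rceil$. Let $\chi$ be the density of $U_0+(U_1+\dots+U_J)/J$, where the $U_i$ are independent and uniform on $[-\tau/2,\tau/2]^s$. For $g\in V$, the function $u=g*\chi$ is a sum of $C^J$ ridge functions in the same directions. Placing one derivative on each of the $J$ narrow factors gives
$$|\partial^\beta u|\le(2J/\tau)^J\,\tau^{-s}\,\|g\|_1\quad\text{on }[\tau,1-\tau]^s,\qquad|\beta|=J.$$

Cover $K_0$ by at most $n(s/\delta+1)$ balls of radius $4\delta$ centered in $K_0$. At each center, the Taylor polynomial of $u$ of degree below $J$ lies in the span of the $nJ$ functions $(w_j\cdot x)^i$, $0\le i<J$. So all these polynomials vanish for $g$ in a subspace $V_0$ of codimension at most $n^2J(s/\delta+1)\le(ns)^{C_0}$.

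For $g\in V_0$, Taylor's formula and $J!\ge(J/e)^J$ give
$$\sup_{K_0}|u|\le(8e\delta\sqrt s/\tau)^J\,\tau^{-s}\|g\|_1\le2^{-J}\tau^{-s}\|g\|_1 .$$
By (5), $\|\mathcal Sg\|_2\le2^{-s}\|g\|_2$ on $V_0$, and hence on its $L^2$ closure. Let $P$ be the projection onto $\overline V\ominus\overline{V_0}$. ∎

The next lemma uses bumps with independent signs, as in [1]. It reflects the failure of uniform polynomial approximation on the ball of a Hilbert space ([21]).

**Lemma 10.** *There is an absolute $c_2>0$ such that, for large $p$, there are integers $l$ and $m\ge c_2p$ and a compactly supported 1-Lipschitz function $\psi$ on $\mathbb R^l$ with the following property. In $L^p$ of the standard Gaussian measure $\gamma_l$, the distance from $\psi$ to the polynomials of degree at most $m$ exceeds $0.41\sqrt p$.*

*Proof.* Let $l=\lfloor10^{-4}p\rfloor$. A random choice gives $N\ge e^{c_1l}$ points $z_i$ of norm $\sqrt p$ at mutual distances at least $1.4\sqrt p$, with $c_1>0$ absolute. Choose $m$ proportional to $l$ with $\binom{l+m}m<N$.

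Let $B_i=z_i+[-1,1]^l$. By symmetry of the cube, $\gamma_l(B_i)\ge e^{-p/2}2^{-l}$. Counting dimensions, there is a nonzero vector $(\beta_i)$ with $\sum_i\beta_i\int_{B_i}R\,d\gamma_l=0$ for every polynomial $R$ of degree at most $m$. Put
$$\psi(z)=\sum_i\operatorname{sign}(\beta_i)\,\big(0.7\sqrt p-|z-z_i|\big)_+ .$$
For each $R$ there is $i$ with $\beta_i\ne0$ and $\beta_i\int_{B_i}R\,d\gamma_l\le0$. On that $B_i$ we have $\operatorname{sign}(\beta_i)\psi\ge0.69\sqrt p$. Jensen's inequality gives
$$\|\psi-R\|_p\ge0.69\sqrt p\;e^{-1/2}\,2^{-l/p}>0.418\sqrt p. \qquad ∎$$

*Proof of Theorem 2(b).* Take $l,m,\psi$ from Lemma 10, and let $p'$ be the exponent conjugate to $p$. Polynomials are dense in $L^{p'}(\gamma_l)$, and the Hermite projection onto degrees at most $m$ is bounded there. By duality, there is a finite combination $\theta$ of Hermite polynomials of total degree above $m$ with
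$$\|\theta\|_{p'}\le1,\qquad\int\psi\theta\,d\gamma_l\ge0.41\sqrt p .$$

Let $t=\lfloor s/2l\rfloor$. Write points as $(x,y)$, with $y\in[0,1]^{lt}$, and split $\{1,\dots,lt\}$ into blocks $I_1,\dots,I_l$ of size $t$. Put
$$Y_a=t^{-1/2}\sum_{i\in I_a}e_1(x_i)e_1(y_i).$$
Then $Y=(Y_a)$ converges in law to $\gamma_l$, with all moments. Also $-\Delta Y_a=\rho_1^{-2}Y_a$, and $|\nabla Y_a|^2\to\rho_1^{-2}$ in $L^2$.

Apply Lemma 4 to each $\rho_1Y_a$ in its own variables, with $T=2\sqrt p$. The blocks are disjoint, so the resulting map $u=(u_a)$ is 1-Lipschitz. Thus $f=\rho_1\psi(u/\rho_1)$ is 1-Lipschitz and uniformly bounded. The truncation acts only outside the support of $\psi$, so $\|f-\rho_1\psi(Y)\|_2\to0$.

Next we build a test function. Let $\mathrm{He}_j$ be the monic Hermite polynomial of degree $j$. In $\theta(Y)$, replace each factor $\mathrm{He}_j(Y_a)$ by
$$j!\,t^{-j/2}\sum_{S\subset I_a,\ |S|=j}\phi_S(x)\phi_S(y),$$
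and call the result $H(x,y)$. By Newton's identities, the displayed sum is a fixed polynomial in the power sums $t^{-r/2}\sum_i(e_1(x_i)e_1(y_i))^r$. These tend in every $L^q$, $q<\infty$, to 1 for $r=2$ and to 0 for $r\ge3$. At those values the polynomial equals $\mathrm{He}_j(Y_a)$. Hence $\|H-\theta(Y)\|_2\to0$, and
$$\limsup\|H\|_{p'}\le1,\qquad\liminf\int fH\ge0.41\rho_1\sqrt p>0.092\sqrt p. \tag{6}$$
As an integral kernel, $H$ is diagonal in the functions $\phi_S$, and only sets with $|S|>m$ occur. So its operator norm is $O(s^{-(m+1)/2})$.

Suppose that, for infinitely many $s$, a sum $g$ of $n\le s^{cp}$ ridge functions satisfies $\|f-g\|_p\le\epsilon$. Then $\|g\|_2$ is bounded. All the functions $g(x,\cdot)$ lie in one space $V$ as in Lemma 9, in dimension $lt$. Let $\mathcal S$ and $P$ act in the variable $y$.

For $c$ small and $p_0$ large, the rank of $P$ is at most $s^{C_0(cp+1)}\le s^m$. So the kernel $\mathcal SPg$ has trace norm at most $s^{m/2}\|g\|_2$, which gives $\int(\mathcal SPg)H\to0$. By Lemma 9, also $\int(\mathcal Sg)H\to0$.

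On the other hand, $\mathcal S$ is a contraction of $L^p$. Moreover $\|f-\mathcal Sf\|_p\to0$, because $f$ is bounded and 1-Lipschitz and the measure of $Q$ tends to 1. Therefore
$$\int fH=\int(f-\mathcal Sg)H+o(1)\le0.09\sqrt p+o(1),$$
contradicting (6). Finally, constants can be absorbed into a ridge function, so $f-\int f\in\mathrm{Lip}_s$ has the required property. ∎
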